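# Identifying homogeneous effects without loss of accuracy in pooled nested case–control studies of three cohorts

Claude

*Autonomous unpublished manuscript*

## Summary

A penalized analysis of pooled nested case–control (NCC) studies reports an effect as homogeneous by giving it the same estimate in every cohort. This can raise the mean squared error (MSE) when the cohorts in fact differ. Motivated by an ovarian cancer study of three cohorts, we ask how often a homogeneous effect can be recognized by an estimator whose MSE never exceeds that of the cohort-specific analysis. We work in the conditional logistic model for $n$ independent matched sets from three cohorts, with a fixed number of bounded covariates and a bounded parameter set. To first order the answer is $(8\kappa/\log n)^{1/2}$, where $\kappa$ is explicit. First, no estimator exceeds this probability in mean square over the homogeneous parameter values. Second, we construct an estimator that attains it and is never less accurate than the cohort-specific analysis once $n$ is large. If an excess $\eta_n\to0$ in the scaled MSE is tolerated, $n$ is replaced by $\min(n,1/\eta_n)$. For a single covariate, the composite adaptive group lasso with non-random tuning parameter $\lambda=O(1/n)$ recognizes a non-zero homogeneous effect with probability only $O(n^{-1/4})$ under the same accuracy requirement.

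*Keywords*: Conditional logistic likelihood; Deficiency; Group penalty; Heterogeneity; Nested case–control sampling; Pooled studies; Shrinkage estimation.

## 1. Introduction

Investigators who pool epidemiologic studies must decide, for each risk factor, whether to report one effect or one per cohort. Analyzing each cohort separately is always possible, so it is a natural standard of accuracy. A method that merges cohorts should gain something when they agree without falling below this standard when they do not.

Our question comes from Liu *and others* (2013), who studied inflammation markers and ovarian cancer in NCC samples from three cohorts. Their composite adaptive group lasso (cagLASSO) builds on Wang and Leng (2008) and Zhao *and others* (2009), and classifies each effect as null, homogeneous, or heterogeneous. They proved an oracle property, and in simulations they compared MSEs with those of the cohort-specific analysis at chosen parameter values. We ask how much of the ability to recognize homogeneity survives if that comparison must be favorable at all parameter values.

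Existing theory settles the extremes. Consistent selection makes the maximal scaled MSE diverge (Yang, 2005; Leeb and Pötscher, 2008). On the other hand, shrinkage in three or more dimensions can produce exact zeros at no cost (Zhou and Hwang, 2005; Maruyama, 2014), and Hansen (2016) gives asymptotic dominance results for shrinkage toward a parametric restriction. These constructions reach homogeneity when there are at least four cohorts. With three cohorts, homogeneity imposes two restrictions. The usual estimator of a bivariate normal mean is admissible (Stein, 1956), which suggests that the probability must vanish but gives no rate. Bickel (1983, 1984) and Armstrong *and others* (2024) trade maximal risk against the risk on a submodel, rather than the probability of selecting it. Recent fusion estimators pool studies exactly, with error bounds that hold up to constants or logarithmic factors (Duan and Wang, 2023; Li and Li, 2026). We know of no result giving the best probability for three cohorts, or even its order.

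In this article, we determine this probability, including its constant, for the conditional logistic likelihood itself rather than its normal approximation. The bound covers all estimators, and the cohorts may have unequal sizes and correlated covariates. Our tools are the multivariate van Trees argument of Gill and Levit (1995), kept as an identity, and the risk formula of Stein (1981). The logarithm is that of planar capacity. It is familiar from Brown's (1971) theory of admissibility and from weakly coupled Schrödinger operators (Simon, 1976). The direction of our long-range shrinkage is adapted from Berger (1976), and the use of a bounded parameter set to absorb second-order terms follows Levit (1980).

Section 2 presents the estimator and the main theorems. Section 3 treats the cagLASSO and returns to the ovarian cancer study. Section 4 discusses limitations, and the Appendix contains the proofs.

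## 2. Identification of homogeneous effects in pooled NCC studies

Consider $n$ matched sets from three cohorts, each with one case and $m$ controls. Let $\beta_{jk}$ be the log hazard ratio of covariate $j\le p$ in cohort $k\le3$, and collect these in $\beta\in\mathbb R^{3p}$. Let $x_{ia}\in\mathbb R^{3p}$ hold the covariates of member $a$ of set $i$ in the positions belonging to its cohort, with zeros elsewhere. We assume that, independently across sets, member $a$ is the case with probability
$$
\exp(\beta'x_{ia})\Big/\sum_{a'=0}^m\exp(\beta'x_{ia'}).\tag{2.1}
$$
This is the usual model for sampling from large cohorts (Prentice and Breslow, 1978). Its log-likelihood $l_n$ is the sum over cohorts of the log partial likelihoods of Thomas (1977). The information $I_n(\beta)=-n^{-1}\nabla^2l_n(\beta)$ is non-random. We fix $p$ and $m$ and impose two regularity conditions.

**(C1)** The $x_{ia}$ are non-random and uniformly bounded.

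**(C2)** For every $\beta$, $I_n(\beta)$ converges to a positive-definite matrix.

The parameter set is $\Theta=[-\theta,\theta]^{3p}$ for a fixed $\theta>0$. The cohort-specific estimator $\tilde\beta$ maximizes $l_n$ over $\Theta^+=[-\theta-1,\theta+1]^{3p}$. This restriction keeps its MSE finite, and it can still be computed cohort by cohort.

### 2.1 *Excess risk and pooling probability*

Fix a covariate $j$, and define the matrix $C$ by $C\beta=(\beta_{j1}-\beta_{j3},\ \beta_{j2}-\beta_{j3})'$. The effect is homogeneous on $H=\{\beta:C\beta=0\}$.

We measure error by $|x|_W^2=x'Wx$, where $W$ is a fixed non-negative definite matrix whose range contains that of $C'$. The identity matrix gives the total MSE used by Liu *and others* (2013). The projection $W_j$ onto $(\beta_{j1},\beta_{j2},\beta_{j3})$ gives the MSE of covariate $j$ alone. For an estimator $\hat\beta$, define the excess risk and the pooling probability by
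$$
\Delta_n(\beta)=nE_\beta|\hat\beta-\beta|_W^2-nE_\beta|\tilde\beta-\beta|_W^2,\qquad q_n(b)=P_b(C\hat\beta=0),\quad b\in H.
$$
Given a tolerance $\eta_n\ge0$ with $\eta_n\to0$, we require
$$
\sup_{\beta\in\Theta}\Delta_n(\beta)\le\eta_n\quad\text{for all large }n.\tag{2.2}
$$
The choice $\eta_n=0$ means that $\hat\beta$ is never worse than $\tilde\beta$. A tolerance of order $1/n$ corresponds to wasting a bounded number of matched sets, that is, to bounded deficiency (Hodges and Lehmann, 1970).

Put $N=\min(n,1/\eta_n)$, with $1/0=\infty$. Write $\Sigma=I_n(\beta)^{-1}$, let $W^+$ be the Moore–Penrose inverse, and define
$$
\Gamma=C\Sigma C',\qquad A=C\Sigma W\Sigma C',\qquad B=CW^+C',\qquad 
\kappa(\beta)=\lim_{n\to\infty}\frac{(\det A\,\det B)^{1/2}}{\det\Gamma}.\tag{2.3}
$$
These $2\times2$ matrices are positive-definite; for $A$, note that $(CW^+)(W\Sigma C')=\Gamma$.

### 2.2 *The proposed estimator*

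For $v\in\mathbb R^2$, write
$$
\|v\|=(v'B^{-1}v)^{1/2},\qquad r=(v'A^{-1}v)^{1/2},\qquad \tau=|v|/\sqrt N,\qquad \tau_0=\max_{\beta\in\Theta}|C\beta|.
$$
We correct the cohort-specific estimator in two steps:
$$
\hat\beta=\tilde\beta+n^{-1/2}(g_1+g_2)(\tilde\beta,\sqrt n\,C\tilde\beta).\tag{2.4}
$$

The first correction does the pooling. Given $\epsilon\in(0,1)$, choose a smooth, compactly supported $\psi$ on $[0,\infty)$ with
$$
\psi=1\text{ on }[0,1],\qquad \int_0^\infty t^3\psi(t)\,dt=0,\qquad \int_0^\infty t^3\psi(t)^2dt\le\frac{1+\epsilon}4.\tag{2.5}
$$
To obtain one, start from a smooth approximation to the indicator of $[0,1]$. Then subtract a bump on $[T,2T]$, of height $O(T^{-4})$, that makes the first integral vanish. This adds only $O(T^{-4})$ to the second integral. Set
$$
g_1(\beta,v)=-\psi(\|v\|/\rho)\,W^+C'B^{-1}v,\qquad 
\rho^4=\frac{32}{(1+\epsilon)^5\log N}\left(\frac{\det A}{\det B}\right)^{1/2}.
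$$

The second correction pays for the first by weak shrinkage over a long range. Let $\zeta$ be smooth and non-decreasing, equal to 0 on $[0,1]$ and 1 on $[2,\infty)$. Let $\chi$ be a smooth cutoff, equal to 1 on $[0,2\tau_0]$ and 0 on $[3\tau_0,\infty)$. For positive constants $s$, $\Lambda$, and $M$, set
$$
g_2(\beta,v)=-\frac F{r^2}\,\Sigma C'A^{-1}v,\qquad F=\frac{\zeta(r/s)\chi(\tau)}Y,
$$
$$
Y=\frac{1+\epsilon}2\log\frac{\sqrt N}r+Y_1,\qquad Y_1=Me^{\Lambda(3\tau_0-\tau)}.
$$

For large $n$ the two corrections have disjoint supports, and $C\hat\beta=0$ whenever $\|\sqrt n\,C\tilde\beta\|\le\rho$. For $W=W_j$ or the identity, the three estimates are then replaced by their mean. Because $\psi$ changes sign, the estimator slightly enlarges the observed heterogeneity just outside the pooling region. This cancels the leading bias caused by pooling.

### 2.3 *Theoretical properties*

The first theorem applies to every estimator, including those with data-driven tuning. Integrals over $H$ use Lebesgue measure on $H$.

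**Theorem 2.1** Under (C1) and (C2), let $\hat\beta$ be any sequence of estimators satisfying (2.2). Then, for every compact $G\subset H$ contained in the interior of $\Theta$,
$$
\limsup_{n\to\infty}\ \log N\int_Gq_n(b)^2\,db\le8\int_G\kappa(b)\,db.
$$

**Theorem 2.2** Under (C1) and (C2), for any tolerance $\eta_n\to0$, the tuning constants in (2.4) can be chosen, with $\epsilon\to0$ slowly, so that $\hat\beta$ satisfies:

(a. Accuracy) requirement (2.2) holds;

(b. Pooling) $\displaystyle\liminf_{n\to\infty}\ \inf_{b\in H\cap\Theta}\ q_n(b)^2\log N/\kappa(b)\ge8$.

The best probability is therefore $(8\kappa/\log N)^{1/2}$. Allowing bounded deficiency gains nothing over $\eta_n=0$ to first order. A tolerance $n^{-a}$ with $0<a<1$ gains only the factor $a^{-1/2}$. Theorem 2.1 bounds an average, and it places no restriction on a single point such as a null effect.

The accuracy requirement can also be imposed on every covariate at once. Let $\pi_{jk}$ be the reciprocal of the asymptotic variance of $\sqrt n\,\tilde\beta_{jk}$, and put
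$$
\kappa_j=\frac{\{3(\pi_{j1}^2+\pi_{j2}^2+\pi_{j3}^2)\}^{1/2}}{\pi_{j1}+\pi_{j2}+\pi_{j3}}\in[1,\sqrt3).\tag{2.6}
$$

**Corollary 2.3** Under (C1) and (C2), a single estimator has both of the following properties for every $j\le p$.

(a. Accuracy) For all large $n$ and all $\beta\in\Theta$,
$$
\sum_kE_\beta(\hat\beta_{jk}-\beta_{jk})^2\le\sum_kE_\beta(\tilde\beta_{jk}-\beta_{jk})^2.
$$

(b. Pooling) Uniformly over those $\beta\in\Theta$ at which effect $j$ is homogeneous,
$$
P_\beta(\hat\beta_{j1}=\hat\beta_{j2}=\hat\beta_{j3})\ge\{1+o(1)\}(8\kappa_j/\log n)^{1/2}.
$$

Any estimator satisfying (a) for covariate $j$ obeys the bound of Theorem 2.1 with $N=n$ and $\kappa=\kappa_j$.

Thus $\kappa_j=1$ when the cohorts are equally informative, whatever the number of controls and the correlation among covariates.

## 3. Comparison with the composite penalty

### 3.1 *The cagLASSO method*

For $p=1$, the cagLASSO estimator minimizes
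$$
-l_n(\beta)+n\lambda\left\{\frac{P_1(\beta)}{P_1(\tilde\beta)}+\frac{P_2(C\beta)}{P_2(C\tilde\beta)}\right\},\tag{3.1}
$$
where $P_1$ and $P_2$ are Euclidean norms in the coordinates given by the contrast coding. We allow any coding and minimize over $\Theta^+$. A zero denominator forces the corresponding numerator to vanish.

Any tuning that gives consistent selection violates (2.2), by Theorem 2.1. The next result shows that light tuning falls well short of the optimum.

**Theorem 3.1** Assume (C1) and (C2), with $p=1$ and $W$ the identity. Let $\lambda$ be non-random with $n\lambda$ bounded. If the cagLASSO estimator satisfies (2.2) with $\eta_n=O(1/n)$, then:

(a. Tuning) $n\lambda=O(n^{-1/4})$;

(b. Pooling) $q_n(b)=O(n^{-1/4})$ for every non-zero $b\in H\cap\Theta$.

### 3.2 *The pooled ovarian cancer study*

The cohort-specific confidence intervals for interleukin-4 in Table 6 of Liu *and others* (2013) correspond to standard errors of about 0.39, 0.36, and 0.41 on the log scale. By (2.6), $\kappa_j$ is within 1% of one, so imbalance between the cohorts is unimportant here. With $n=229$ cases, however, $(8/\log n)^{1/2}\approx1.2$. The limit theorems therefore give no numerical bound for a study of this size. They show that the attainable probability tends to zero as cases accrue, but only logarithmically.

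## 4. Discussion

With three cohorts, recognizing homogeneity with a fixed probability has a cost in worst-case scaled MSE that does not vanish. A probability of order $(\log n)^{-1/2}$ is nevertheless available at no cost. The proofs of Theorems 2.1 and 2.2 use only that $C$ has rank two, so they apply equally to excluding a null covariate from a study of two cohorts.

The results have three limitations. First, estimator (2.4) is designed to establish sharpness. Its tuning depends on $\Theta$, and we have not studied it in samples of realistic size. Second, model (2.1) conditions on the covariates and treats matched sets as independent. It does not cover subjects who appear in several sets, or methods that break the matching to recover further information (Samuelsen, 1997). Third, Theorem 3.1 concerns one covariate and non-random tuning, and we do not claim that its exponent is sharp.

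## Appendix

### A.1 *Preliminaries*

All bounds hold for large $n$, uniformly in $\beta\in\Theta$, and $c$ denotes a positive constant that may change from line to line. By (C1), the derivatives of $I_n$ of each order are bounded. Hence the convergence in (C2) is uniform on compact sets, the limit is continuous, and $\Sigma$ has bounded derivatives on $\Theta^+$.

Put $\xi=\xi(\beta)=n^{-1/2}\Sigma\nabla l_n(\beta)$ and $\tilde\xi=\sqrt n(\tilde\beta-\beta)$. Under $P_\beta$, $\xi$ has covariance $\Sigma$ and is a sum of $n$ independent centered vectors bounded by $cn^{-1/2}$. Hoeffding's inequality gives
$$
P_\beta(|\xi|>x)\le c\exp(-x^2/c).\tag{A.1}
$$
We also use the theorem of Bentkus (2005). For independent centered vectors $X_i$ in a fixed dimension whose sum has identity covariance, the probability that the sum lies in a convex set differs from its standard normal value by at most $c\sum_iE|X_i|^3$. Thus, uniformly over convex $\mathcal E\subset\mathbb R^2$,
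$$
|P_\beta(C\xi\in\mathcal E)-P\{N(0,\Gamma)\in\mathcal E\}|\le cn^{-1/2}.\tag{A.2}
$$

**Lemma A.1** We have $|\tilde\xi|\le c|\xi|$, $\ |\tilde\xi-\xi|\le cn^{-1/2}|\xi|^2$, and $E_\beta|\tilde\xi|_W^2=\operatorname{tr}(W\Sigma)+O(1/n)$.

*Proof.* The map $\gamma\mapsto n^{-1}\{\nabla l_n(\beta)-\nabla l_n(\gamma)\}$ is non-random and has derivative $I_n(\gamma)$. If $|\xi|\le c_0\sqrt n$ with $c_0$ small, the inverse function theorem gives a root of the score inside $\Theta^+$. This root is $\tilde\beta$, and
$$
\tilde\xi=\xi+n^{-1/2}Q(\xi)+O(|\xi|^3/n),
$$
where $Q$ is quadratic with bounded coefficients. If $|\xi|>c_0\sqrt n$, the expansion holds trivially because $|\tilde\xi|\le c\sqrt n$. Since always $|\xi|\le c\sqrt n$, the first two claims follow. The last follows because the third moments of $\xi$ are $O(n^{-1/2})$. ∎

**Lemma A.2** Let $\hat\beta=\tilde\beta+n^{-1/2}g(\tilde\beta,\sqrt n\,C\tilde\beta)$, with $g$ smooth on $\Theta^+\times\mathbb R^2$. Fix $\beta\in\Theta$, and put $\nu=\sqrt n\,C\beta$, $V\sim N(\nu,\Gamma)$, $f(v)=C\Sigma Wg(\beta,v)$, and
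$$
\Delta^0=E\{2\operatorname{div}f(V)+|g(\beta,V)|_W^2\}.
$$
Suppose that $g$ and its derivatives of order at most three are bounded by $d_0$ everywhere, and by $d$ where $|v-\nu|\le x$. Then
$$
|\Delta_n(\beta)-\Delta^0|\le cn^{-1/2}\{d+d^2+(d_0+d_0^2)e^{-x^2/c}\}.
$$

*Proof.* We have $\Delta_n=E\Psi(\tilde\beta,\tilde\xi)$, where
$$
\Psi(\gamma,y)=2g(\gamma,\nu+Cy)'Wy+|g(\gamma,\nu+Cy)|_W^2.
$$
The derivatives of $\Psi$ of order at most three are bounded by
$$
c(1+|y|)\{d+d^2+(d_0+d_0^2)1(|Cy|>x)\}.
$$
By Lemma A.1, $(\tilde\beta,\tilde\xi)$ is within $cn^{-1/2}(1+|\xi|^2)$ of $(\beta,\xi)$, and $|y|\le c|\xi|$ on the segment joining them. The mean value theorem and (A.1) therefore let us replace $\Delta_n$ by $E\Psi(\beta,\xi)$ within the stated error.

Next replace the summands of $\xi$, one at a time, by normal vectors with the same covariances. In each step the Taylor terms of order at most two cancel. All intermediate sums satisfy (A.1), so each third-order remainder is at most $1/n$ times the stated error. Finally, for $\xi^0\sim N(0,\Sigma)$, Gaussian integration by parts gives $E\Psi(\beta,\xi^0)=\Delta^0$. ∎

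### A.2 *Proof of Theorem 2.1*

Fix $\epsilon>0$ and $b_0\in G$. A subscript 0 denotes a limiting value at $b_0$. We show that, for every smooth $w$ on $H$ supported in a sufficiently small neighborhood of $b_0$,
$$
\limsup_n\ \log N\int w^2q_n^2\,db\le8(1+\epsilon)^4\kappa(b_0)\int w^2\,db.\tag{A.3}
$$
The theorem then follows from the continuity of $\kappa$. Indeed, choose finitely many such functions with $\sum_lw_l^2\le1$, with equality on $G$ and supports close to $G$, and let $\epsilon\to0$.

*Step 1: an identity.* Let $u\ge0$ be Lipschitz and supported in the interior of $\Theta$. Where $u>0$, put
$$
a=2\Sigma\nabla u/u+\operatorname{div}\Sigma,\qquad(\operatorname{div}\Sigma)_i=\sum_l\partial_l\Sigma_{il}.
$$
Let $p_\beta$ be the probability of the data, which take finitely many values, and let $\hat\xi=\sqrt n(\hat\beta-\beta)$. Then
$$
\sum_l\partial_l(p_\beta u^2\Sigma_{il})=p_\beta u^2(\sqrt n\,\xi+a)_i.
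$$
Integration by parts in $\beta$ gives
$$
\int u^2E_\beta\{\hat\xi'W(\xi+n^{-1/2}a)\}=\int u^2\operatorname{tr}(W\Sigma).
$$
Also $E_\beta|\xi+n^{-1/2}a|_W^2=\operatorname{tr}(W\Sigma)+|a|_W^2/n$. Expanding the square, and then using (2.2) and Lemma A.1,
$$
\begin{aligned}
n\int u^2E_\beta|\hat\xi-\xi-n^{-1/2}a|_W^2
&=n\int u^2\{E_\beta|\hat\xi|_W^2-\operatorname{tr}(W\Sigma)\}+\int u^2|a|_W^2\\
&\le(n\eta_n+c)\int u^2+\int u^2|a|_W^2.
\end{aligned}\tag{A.4}
$$

*Step 2: the weight.* Put $L=\Sigma_0C'\Gamma_0^{-1}$, so that $CL$ is the identity and $L'\Sigma_0^{-1}L=\Gamma_0^{-1}$. Write $\beta=b+Lz$ with $b\in H$ and $z=C\beta$, and integrate with respect to $db\,dz$. Let
$$
r_0(z)=(z'A_0^{-1}z)^{1/2},\qquad r_1=R/\sqrt n,\qquad r_2=\delta\sqrt{N/n},
$$
where $R$ is a large constant and $\delta$ a small one. We may assume $w\ge0$. Take $u=w(b)u_0(z)$, where $u_0=1$ for $r_0\le r_1$, $u_0=0$ for $r_0\ge r_2$, and $u_0=\log(r_2/r_0)/\log(r_2/r_1)$ in between. Since $\log(r_2/r_1)=\frac12\log N+O(1)$, polar coordinates give
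$$
\int u_0^2\,dz=O\!\left(\frac N{n\log^2N}\right),\qquad
\int\nabla u_0'A_0\nabla u_0\,dz=\frac{\{4\pi+o(1)\}\sqrt{\det A_0}}{\log N}.
$$
Take $\delta$ and the support of $w$ so small that $u$ is supported inside $\Theta$ and $A\le(1+\epsilon)A_0$ on its support. We have $ua=2w\Sigma C'\nabla u_0+O(u_0)$, $\eta_nN\le1$, and $N\le n$. The right side of (A.4) is therefore at most
$$
(1+\epsilon)\frac{\{16\pi+o(1)\}\sqrt{\det A_0}}{\log N}\int w^2\,db.
$$
On the left side, keep only $z=\nu/\sqrt n$ with $r_0(\nu)\le R$. There $u=w$ and $ua$ is bounded. Using $|x-y|_W^2\ge|x|_W^2/(1+\epsilon)-|y|_W^2/\epsilon$, we obtain
$$
\int w^2D(b)\,db\le(1+\epsilon)^2\frac{\{16\pi+o(1)\}\sqrt{\det A_0}}{\log N}\int w^2\,db,\tag{A.5}
$$
where
$$
D(b)=\int_{r_0(\nu)\le R}E_\beta|\hat\xi-\xi(\beta)|_W^2\,d\nu,\qquad\beta=b+n^{-1/2}L\nu.
$$

*Step 3: the cost of pooling.* Let $\mathcal P=\{C\hat\beta=0\}$. For every $x$ we have $|x|_W\ge\|Cx\|$, because $Cx=C(W^+)^{1/2}W^{1/2}x$. On $\mathcal P$ we have $C\hat\xi=-\nu$, and so
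$$
|\hat\xi-\xi(\beta)|_W\ge\|\nu+C\xi(\beta)\|.
$$
Since the Hessian of $l_n$ is non-random, Taylor expansion at $b$ gives, for all data,
$$
\nu+C\xi(\beta)=C\xi(b)+O\{n^{-1/2}(1+|\xi(b)|)\},
$$
$$
\log(p_\beta/p_b)=n^{-1/2}\nu'L'\nabla l_n(b)-\tfrac12\nu'L'I_n(b)L\nu+O(n^{-1/2}).
$$
The domain of $\nu$ is symmetric and $\cosh\ge1$, so the linear term can only increase the integral of $p_\beta/p_b$. For $R$ large and the support of $w$ small, it follows that
$$
\int_{r_0(\nu)\le R}\frac{p_\beta}{p_b}\,d\nu\ge\frac{2\pi\sqrt{\det\Gamma_0}}{1+\epsilon}\quad\text{for all data.}
$$
Change measure to $P_b$ and restrict to $\mathcal P\cap\{|\xi(b)|\le n^{1/4}\}$. By (A.1),
$$
D(b)\ge\frac{2\pi\sqrt{\det\Gamma_0}}{1+\epsilon}E_b\{\|C\xi(b)\|^2\,1_{\mathcal P}\}-O(n^{-1/4}).
$$
The ellipse $\{\|v\|^2\le t\}$ has area $\pi t\sqrt{\det B}$. By (A.2), and shrinking the support of $w$ if necessary,
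$$
P_b\{\|C\xi(b)\|^2\le t\}\le\alpha t+cn^{-1/2},\qquad\alpha=\frac{(1+\epsilon)\sqrt{\det B}}{2\sqrt{\det\Gamma_0}}.
$$
Consequently,
$$
E_b\{\|C\xi(b)\|^2\,1_{\mathcal P}\}\ge\int_0^\infty\{q_n(b)-\alpha t-cn^{-1/2}\}_+\,dt\ge\frac{q_n(b)^2}{2\alpha}-O(n^{-1/2}),
$$
and
$$
D(b)\ge\frac{2\pi\det\Gamma_0}{(1+\epsilon)^2\sqrt{\det B}}\,q_n(b)^2-O(n^{-1/4}).
$$
Inserting this in (A.5) proves (A.3). ∎

### A.3 *Proof of Theorem 2.2*

Fix $\epsilon$ and $\psi$. Choose $s$ so that $\exp(-v'\Gamma^{-1}v/2)\ge1/(1+\epsilon)$ whenever $r\le2s$. We choose $\Lambda$ and then $M$ below, and afterwards let $n\to\infty$. Constants $c,c_1,c_2$ do not depend on $\Lambda$ or $M$, although $O$ and $o$ terms may. We take $M$ large enough that $Y\ge Y_1/2\ge M/2$ for $\tau\le3\tau_0$.

Fix $\beta\in\Theta$ and use the notation of Lemma A.2, with $f_i=C\Sigma Wg_i$. As the supports are disjoint, $\Delta^0$ is the sum of the contributions of $g_1$ and $g_2$.

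*Step 1: the long-range correction.* We have $f_2=-Fv/r^2$ and $|g_2|_W^2=F^2/r^2$. In the plane, $\operatorname{div}(v/r^2)=0$ away from the origin. Hence
$$
2\operatorname{div}f_2+|g_2|_W^2=(F^2-2v'\nabla F)/r^2.
$$
Euler's identity gives $v'\nabla Y=-(1+\epsilon)/2-\Lambda\tau Y_1$. Since $\zeta^2\le\zeta$,
$$
2\operatorname{div}f_2+|g_2|_W^2\le-S_1-S_2+\frac{c(1+\Lambda)}{MN}1(\tau>2\tau_0),\tag{A.6}
$$
where
$$
S_1=\frac{2\dot\zeta(r/s)}{s\,rY},\qquad 
S_2=\zeta(r/s)\,\frac{\epsilon+2\Lambda\tau Y_1}{r^2Y^2}\,1(\tau\le2\tau_0),
$$
and $\dot\zeta$ is the derivative of $\zeta$.

*Step 2: $S_1$ pays for the pooling.* Put
$$
\mu=(1+\epsilon)\frac\pi2\rho^4\sqrt{\det B}=\frac{16\pi\sqrt{\det A}}{(1+\epsilon)^4\log N}.
$$
On the support $s\le r\le2s$ of $S_1$, we have $Y=\frac14(1+\epsilon)\log N+O(1)$. Therefore $\int S_1\,dv=\{(1+\epsilon)^3+o(1)\}\mu$.

Let $\varphi$ be the $N(0,\Gamma)$ density and $y=\Gamma^{-1}\nu$, so that
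$$
\varphi(v-\nu)=\varphi(\nu)\exp(y'v-v'\Gamma^{-1}v/2).
$$
Let $J(y)$ be the mean of $\cosh(y'v)$ under the density proportional to $S_1$. This density is even, and is $1+o(1)$ times a function of $r$ supported on $[s,2s]$. It follows that $J(y)\ge\max(1,c^{-1}e^{|y|/c})$ and, by the choice of $s$,
$$
ES_1(V)\ge(1+\epsilon)\mu\,\varphi(\nu)J(y).\tag{A.7}
$$

Next, $g_1$ is supported on $|v|\le c\rho$, and $|g_1|_W^2=\|v\|^2\psi(\|v\|/\rho)^2$. By (2.5), $\int|g_1|_W^2\,dv\le\mu$. Thus
$$
E|g_1(\beta,V)|_W^2\le\mu\,\varphi(\nu)e^{c\rho|y|}.
$$
The field $f_1=-\psi(\|v\|/\rho)\Gamma B^{-1}v$ is odd, and $\int f_1v'\,dv=0$ by (2.5). In
$$
E\operatorname{div}f_1(V)=-\int f_1(v)'\nabla\varphi(v-\nu)\,dv,
$$
expand $\nabla\varphi(v-\nu)$ about $v=0$. The terms of order zero, one, and two all integrate to zero. The remainder is at most $c\rho^6\varphi(\nu)(1+|y|)^4e^{c\rho|y|}$ in absolute value. The total contribution of $g_1$ to $\Delta^0$ is therefore at most
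$$
\mu\,\varphi(\nu)\{1+c\rho^2(1+|y|)^4\}e^{c\rho|y|}.
$$
As $\rho\to0$, the factor following $\mu\varphi(\nu)$ tends to one uniformly for bounded $y$. For all sufficiently large $|y|$, it is below $c^{-1}e^{|y|/c}$ once $\rho$ is small. It is thus at most $(1+\epsilon)J(y)$ for all $y$ when $n$ is large. Combining this with (A.6) and (A.7),
$$
\Delta^0\le-ES_2(V)+\frac{c(1+\Lambda)}{MN}P(|V|>2\tau_0\sqrt N).\tag{A.8}
$$

*Step 3: the actual risk.* Apply Lemma A.2 with $x=N^{1/16}$ and $d_0=O(\rho^{-2})=O(\sqrt{\log N})$, recalling that $n^{-1/2}\le N^{-1/2}$. The exponential term in the lemma is $o(N^{-2})$. So is the last term of (A.8) when $|\nu|\le\tau_0\sqrt N$. There are three cases.

(i) Suppose $|\nu|\le N^{1/8}$. With probability at least $1/c$, $V$ satisfies $2s\le r\le cN^{1/8}$, and then $Y\le c\log N$. Hence $ES_2(V)\ge N^{-1/4}/(c\log^2N)$. Taking $d=d_0$, the error in Lemma A.2 is $O(N^{-1/2}\log N)$. Thus $\Delta_n(\beta)<0$.

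(ii) Suppose $N^{1/8}<|\nu|\le\tau_0\sqrt N$, and evaluate $r,\tau,Y,Y_1$ at $(\beta,\nu)$. On $|v-\nu|\le x$, the correction $g_1$ vanishes, and these four quantities change by factors $1+o(1)$. Varying $\beta$ over $\Theta^+$ changes $r$ and $Y$ by factors between $1/c$ and $c$.

On this set, $g_2$ and its derivatives in $\beta$ are bounded by $c/(rY)$. Every derivative involving $v$ is $o(1)/(rY)$. We may therefore take $d=c/(rY)$. Since $r/\sqrt N\le c\tau$, Lemma A.2 and (A.8) give
$$
\Delta_n(\beta)\le\frac{-\epsilon/2-\Lambda\tau Y_1+c_1\tau Y}{r^2Y^2}+o(N^{-2}).
$$
Here $Y\le Y_1+c_2(1+|\log\tau|)$ and $Y_1\ge M$. Set $\Lambda=2c_1$, and take $M$ so large that
$$
c_1c_2\,\tau(1+|\log\tau|)\le\epsilon/4+c_1M\tau\qquad\text{for }0<\tau\le\tau_0.
$$
The numerator is then at most $-\epsilon/4$. As $r^2Y^2=O(N\log^2N)$, we again have $\Delta_n(\beta)<0$.

(iii) Suppose $|\nu|>\tau_0\sqrt N$. Since $|\nu|\le\tau_0\sqrt n$, this requires $N<n$, and so $\eta_n=1/N$. The derivative bounds in (ii) now give $d=c/(M\sqrt N)$. Lemma A.2 and (A.8) yield
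$$
\Delta_n(\beta)\le\frac{c(1+\Lambda)}{MN}+o(N^{-2}),
$$
which is at most $\eta_n$ for $M$ large. This proves (2.2).

*Step 4: the pooling probability.* Let $b\in H\cap\Theta$, and suppose $|\xi|\le n^{1/8}$. By Lemma A.1, $\sqrt n\,C\tilde\beta=C\xi+O(n^{-1/4})$ and $\rho(\tilde\beta)=\rho(b)+O(n^{-1/4})$. The estimator therefore pools if $\|C\xi\|\le\rho(b)-cn^{-1/4}$. By (A.1) and (A.2), uniformly in $b$,
$$
q_n(b)\ge\{1+o(1)\}\frac{\rho^2\sqrt{\det B}}{2\sqrt{\det\Gamma}}
=\{1+o(1)\}\left\{\frac{8\kappa(b)}{(1+\epsilon)^5\log N}\right\}^{1/2}.
$$

For each integer $l\ge2$, the construction with $\epsilon=1/l$ thus satisfies both $\sup_\Theta\Delta_n\le\eta_n$ and $\inf_bq_n^2\log N/\kappa\ge8(1+1/l)^{-6}$ for all $n\ge n_l$. Take $n_l$ strictly increasing, and use that construction for $n_l\le n<n_{l+1}$. ∎

### A.4 *Proof of Corollary 2.3*

For each $j$, apply Theorem 2.2 with $W=W_j$ and $\eta_n=0$, and keep the three estimates of effect $j$. Both $\Delta_n$ and $q_n$ depend only on these three estimates, so assembling them gives (a) and (b). The last assertion is Theorem 2.1.

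It remains to compute $\kappa$. The matrix $\Sigma$ is block-diagonal by cohort. Hence $\Gamma$, $A$, and $B$ converge to matrices of the form $C_*\operatorname{diag}(d_1,d_2,d_3)C_*'$, where $C_*$ consists of the three non-zero columns of $C$. The entries $d_k$ are $\pi_{jk}^{-1}$, $\pi_{jk}^{-2}$, and 1, respectively. Such a matrix has determinant $d_1d_2d_3\sum_kd_k^{-1}$. Substituting in (2.3) gives (2.6). ∎

### A.5 *Proof of Theorem 3.1*

Write $t=n\lambda$, $v=\sqrt n\,C\tilde\beta$, and $h=\sqrt n(\hat\beta-\tilde\beta)$. Suppose that $\tilde\beta$ is interior to $\Theta^+$ and bounded away from zero, and that $v\ne0$. The penalty in (3.1) then has Lipschitz constant at most $ct\sqrt n/|v|$. Comparing the objective at $\hat\beta$ and $\tilde\beta$, and using strong concavity of $l_n$, gives $|h|^2\le ct|h|/|v|$. That is,
$$
|h|\le ct/|v|.\tag{A.9}
$$
Pooling means $Ch=-v$, and so implies $|v|^2\le ct$; this also holds if $v=0$. At a non-zero $b\in H\cap\Theta$, Lemma A.1, (A.1), and (A.2) now give $q_n(b)\le c(t+n^{-1/2})$. Thus (b) follows from (a).

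To prove (a), fix a non-zero $b_0\in H$ interior to $\Theta$, and put $R=n^{1/8}$. Take $\beta$ within $O(R/\sqrt n)$ of $b_0$ such that $\nu=\sqrt n\,C\beta$ has $|\nu|=R$. The direction of $\nu$ is chosen below.

On $\{|\xi|\le n^{1/16}\}$, we have $|v|=R\{1+o(1)\}$ and $|h|\le ct/R$. The estimator is then interior to $\Theta^+$, and the penalty is differentiable there. The stationarity condition reads
$$
-\{I_n(b_0)+O(R/\sqrt n)\}h=t\,\frac{C'\nabla P_2(v+Ch)}{P_2(v)}+O(tn^{-1/2}).
$$
Consequently,
$$
h=g(v)+O(t^2R^{-3}+tn^{-1/2}),\qquad g(v)=-t\,\Sigma(b_0)C'\nabla\log P_2(v).
$$
The complementary event contributes $o(1/n)$ to $\Delta_n$, by (A.1) and the boundedness of $\Theta^+$.

Cut $g$ off smoothly near the origin and apply Lemma A.2 with $d=d_0=ct$. Put $f_0=-tA(b_0)\nabla\log P_2$. Near $\nu$, $\operatorname{div}f$ differs from $\operatorname{div}f_0$ by $O(tn^{-1/2})$, and the second derivatives of $\operatorname{div}f_0$ are $O(tR^{-4})$. Expanding about the mean $\nu$ of $V$ gives
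$$
\Delta_n(\beta)=2\operatorname{div}f_0(\nu)+E|g(V)|^2+O(t^2R^{-3}+tR^{-4}+tn^{-1/2})+o(1/n).
$$

The planar field $f_0$ is homogeneous of degree $-1$, so its flux is the same through all circles centered at the origin. Its divergence therefore has mean zero on each such circle, and we can choose $\nu$ with $\operatorname{div}f_0(\nu)\ge0$. Euler's identity $v'\nabla\log P_2(v)=1$ gives $E|g(V)|^2\ge t^2/(cR^2)$. Hence
$$
\Delta_n(\beta)\ge c^{-1}t^2n^{-1/4}-c\,tn^{-1/2}-o(1/n).
$$
Since the left side is at most $O(1/n)$, we conclude that $t=O(n^{-1/4})$. ∎
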